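\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\epf}{\hfill$\square$\medskip}

\begin{document}
\title{Computing the Multivariate Gini Correlation to Statistical Accuracy in Nearly Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sample Gini correlation $\hat\rho_g$ between $n$ points in $\R^d$ and their class labels takes order $n^2d$ operations to evaluate directly. For a fixed number of classes and a fixed exponent $\alpha\in(0,2)$, we give a randomized algorithm with mean squared error at most $\hat\rho_g/m+1/m^2$ and expected cost $(nd+m)$ times a fixed power of $\log(ndm)$. The guarantee holds for every data set and every $m$, and its constants do not depend on the dimension. With $m$ of order $nd\log n$, the resulting permutation test is valid and costs little more than reading the data. If $d=o(n)$ and the number of permutations is fixed, it returns the same $p$-value as the exact test with probability tending to one. This holds uniformly over all null and alternative distributions with a bounded second moment ratio of distances and with class probabilities bounded below. A corresponding error bound is proved for the distance covariance of two random vectors.

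\vskip.2cm
\noindent{\bf Keywords:} Distance covariance, Energy distance, Gini correlation, Permutation test, Randomized algorithm
\end{abstract}

\section{Introduction}

Statistics built from pairwise distances are standard tools for detecting dependence in multivariate data. They include the distance covariance \cite{SRB}, the DISCO statistic \cite{RS} and the Gini correlation of Dang, Nguyen, Chen and Zhang (2018) \cite{Dang}, which relates a numerical vector to a categorical variable. Their common drawback is a cost that is quadratic in the sample size. For univariate data and exponent $\alpha=1$, sorting reduces the cost to $O(n\log n)$, both for the Gini correlation \cite{Dang} and for the distance covariance \cite{HS}. Low cost is one of the main arguments made for the Gini correlation in \cite{Dang}, but the fast algorithm there stops at dimension one.

Several approximations are available in higher dimensions. Multipole methods \cite{GR} are nearly linear in $n$, with a cost that grows exponentially in $d$. Block and incomplete statistics lose power unless they use a quadratic number of pairs \cite{Ramdas,CTT}. Huang and Huo (2017) \cite{HH} and Hertrich et al.\ (2024) \cite{Hertrich} average the univariate statistic over random projections, and random Fourier features \cite{RR} play the same role for the maximum mean discrepancy (MMD). Each projection or feature is applied to the whole sample, and the general guarantee of Choi and Kim (2024) \cite{CK} for separation in MMD uses order $n$ features.

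The closest result in purpose is that of Domingo-Enrich, Dwivedi and Mackey (2023) \cite{CTT}. Their compression method attains the optimal detection rate in nearly linear time, under conditions on the kernel and the tails and with constants or logarithmic powers that grow with $d$. The cost of the Nystr\"om test in \cite{Chatalic} depends on eigenvalue decay. Choi, Pandey and Sarkar (2026) \cite{CPS} study minimax optimal kernel tests with sub-quadratic running time. We ask for more than a worst-case rate: the fast test should reproduce the exact one, distribution by distribution, at a cost nearly linear in the size $nd$ of the data. To our knowledge, no earlier method has such a guarantee.

Our results, for a fixed $\alpha\in(0,2)$, are the following.
\begin{itemize}
\item For any data set with $K$ classes and any $m$, the sample Gini correlation can be computed with mean squared error at most $\hat\rho_g/m+1/m^2$ in expected time $O(ndL+KmL^{10})$, where $L=\log(2ndm)$.
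\item A bound of the same form holds for the sample distance covariance of two vectors of arbitrary dimensions.
\item Under independence and a bounded second moment ratio of distances, the computational error in the Gini covariance is negligible against its sampling error once $m/(nd)\to\infty$. There is no restriction on $d$, and each class needs only two members.
\item Suppose that the same moment ratio is bounded, the class probabilities are bounded below and $d=o(n)$. For a fixed number of permutations, a test of cost $O(nd\log^{11}n)$ agrees with the exact test with probability tending to one, uniformly over null and alternative distributions.
\end{itemize}

The algorithm draws on several existing ideas. Examining many candidates briefly and few candidates at length is Levin's work investment strategy \cite{Goldreich}, and adaptive inner sample sizes are used in nested simulation \cite{BDM,GH}. Rotating the data before a sparse projection is due to Ailon and Chazelle \cite{AC}. Kac's walk is used for that purpose in \cite{Jain}, and our coupling for it is that of Pillai and Smith \cite{PS}. The bias correction is Richardson extrapolation, as in the generalized jackknife \cite{SGO}; well conditioned nodes for such formulas appear in \cite{LKW}. An average distance alone was already known to be easy to approximate \cite{BGS}. The difficulty here is that the Gini covariance is a difference of average distances that nearly cancel.

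Section \ref{s2} explains why random projections are slow and proves the sampling lemma that repairs them. Section \ref{s3} presents the algorithm and its version for the distance covariance. Section \ref{s4} treats estimation, testing and the choice of $\alpha$, and Section \ref{s5} lists open questions. The Remarks are proved in the Supplement.

\section{Motivation}\label{s2}
\subsection{The accuracy required}

Let $x_1,\dots,x_n\in\R^d$ have labels $y_i\in\{1,\dots,K\}$, with class sizes $n_k\ge1$ and $\hat p_k=n_k/n$. Let $e_k$ be the coordinate vectors and put
\[
\beta_i=\frac{e_{y_i}}{\sqrt{\hat p_{y_i}}}-(\sqrt{\hat p_1},\dots,\sqrt{\hat p_K}),\qquad
b_{il}=\ip{\beta_i}{\beta_l}=\frac{I(y_i=y_l)}{\hat p_{y_i}}-1 .
\]
Then $\sum_i\beta_i=0$, $n^{-1}\sum_i\|\beta_i\|^2=K-1$ and $n^{-2}\sum_{i,l}|b_{il}|\le2$. For an array $a=(a_{il})$ define
\[
D(a)=n^{-2}\sum_{i,l}a_{il},\qquad G(a)=-n^{-2}\sum_{i,l}b_{il}a_{il}.
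\]
With $a_{il}=\|x_i-x_l\|^\alpha$, the quantities $\hat\Delta=D(a)$, $\hat G=G(a)$ and $\hat\rho_g=\hat G/\hat\Delta$ are the $V$-statistic versions of the Gini mean difference, covariance and correlation in \cite{Dang}. We set $\hat\rho_g=0$ if $\hat\Delta=0$.

If an array has the form $\|f_i-f_l\|^2$ for points $f_i$ of a Hilbert space, with class means $\bar f_k$ and overall mean $\bar f$, then $G=2\sum_k\hat p_k\|\bar f_k-\bar f\|^2$. For real $f_i$ this reads
\begin{equation}\label{sq}
G\big(((f_i-f_l)^2)_{i,l}\big)=2\Big\|n^{-1}\sum_if_i\beta_i\Big\|^2 .
\end{equation}
By Schoenberg's theorem \cite{Sch}, there is a continuous map $\Phi$ from $\R^d$ into a Hilbert space with $\|\Phi(x)-\Phi(x')\|^2=\|x-x'\|^\alpha$. Hence $0\le\hat\rho_g\le1$. Since $\sum_{i\ne l}b_{il}=-n(K-1)$, a uniformly random permutation $\pi$ of the labels gives
\begin{equation}\label{pm}
\E_\pi\hat G(\pi)=(K-1)\hat\Delta/(n-1).
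\end{equation}
A test therefore needs $\hat\rho_g$ with error well below $1/n$. In high dimension the null fluctuations can be smaller still \cite{SD}.

\medskip
\noindent{\bf Example.} Fix $d$, let $X\sim N(0,I_d)$, and let $Y$ be binary with $P(Y=1|X)=(1+\sin\ip wX)/2$. Each conditional characteristic function differs from the marginal one, in modulus, by $\frac12|e^{-\|t-w\|^2/2}-e^{-\|t+w\|^2/2}|$. The Gini covariance integrates the square of this difference against a multiple of $\|t\|^{-d-\alpha}$ \cite{Dang}. For large $\|w\|$ it has order $\|w\|^{-d-\alpha}$, so it reaches the null scale when $n\asymp\|w\|^{d+\alpha}$.

Nearly all of the integral comes from frequencies within bounded distance of $\pm w$. About $n^{(d-1)/(d+\alpha)}$ random directions must be drawn before one meets those frequencies, and applying each direction to all observations has almost quadratic cost for large $d$. However, a successful direction carries a covariance of order $\|w\|^{-1-\alpha}$, which reaches the null scale with only $n^{(1+\alpha)/(d+\alpha)}$ observations. The product of these two powers is $n$. This suggests matching the number of observations to the strength of each direction.

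\medskip
Throughout, an arithmetic operation, an elementary function, an array access and a uniform random draw each have unit cost. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ depend only on $\alpha$, and can be chosen uniformly on compact subsets of $(0,2)$.

\subsection{Averaging squared means}

Let $\omega$ be a random seed. Given $\omega$, suppose that we can draw independent copies of a Euclidean vector $\xi$ with $\|\xi\|\le R$ and conditional mean $\mu(\omega)$. The target is $\Gamma=\E\|\mu(\omega)\|^2$.

\begin{lemma}\label{seq}
For every $J\ge2$ there is an unbiased estimator $\tilde\Gamma$ of $\Gamma$ which uses $O(J\log^2J)$ seeds and draws, on a deterministic schedule, and satisfies
\[
\Var(\tilde\Gamma)\le R^2\Gamma/J+R^4/J^2 .
\]
\end{lemma}

\pf By scaling, let $R=1$. Let $q$ be the least positive integer with $2^q\ge1000qJ$, and put $h=24q$. For a seed $\omega$, let $S_s$ be the sum of the first $s$ terms of a pilot sequence of draws. Define $N$ as the first $s\in\{1,2,4,\dots,2^{q-1}\}$ with $\|S_s\|\ge2\sqrt{hs}$, and let $N=2^q$ if there is none. The event $N=s$ is decided by the first $s$ pilot draws.

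For each $s\in\{1,2,4,\dots,2^q\}$, repeat the following $2^q/s$ times independently. Draw a seed, $s$ pilot vectors, and two further batches of size $s$ with means $\bar\xi'$ and $\bar\xi''$. Record
\[
Z_s=I(N=s)\ip{\bar\xi'}{\bar\xi''}.
\]
Let $\tilde\Gamma$ be the sum over $s$ of the averages of the recorded values. The number of draws is $3(q+1)2^q=O(J\log^2J)$.

Write $v=\|\mu(\omega)\|^2\le1$. Then $\E\tilde\Gamma=\sum_s\E[I(N=s)v]=\Gamma$. Also $\E[\ip{\bar\xi'}{\bar\xi''}^2|\omega]\le(v+1/s)^2$, so
\begin{equation}\label{v1}
\Var(\tilde\Gamma)\le2^{-q}\sum_ss\,\E Z_s^2\le2^{1-q}\,\E\big(Nv^2+1/N\big).
\end{equation}
A sum of $s$ independent centered vectors of norm at most $2$ has norm exceeding $t$ with probability at most $2e^{-t^2/(8s)}$ \cite{Pinelis}. So, outside an event of probability at most $2qe^{-3q}\le4^{-q}$, we have $\|S_s-s\mu\|\le\sqrt{hs}$ for every dyadic $s<2^q$.

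Suppose that these inequalities hold. If $N<2^q$, the threshold was crossed at $N$, which gives $Nv\ge h$. Thus $1/N\le v+2^{-q}$ in all cases. If $N>1$, the threshold was not crossed at $N/2$, which gives $Nv\le18h$. This last bound is trivial for $N=1$. On the exceptional event, $Nv^2+1/N\le2^{q+1}$. Now \eqref{v1} yields
\[
\Var(\tilde\Gamma)\le2^{1-q}(433q\,\Gamma+3\cdot2^{-q})\le\Gamma/J+1/J^2 .
\]
\epf

By \eqref{sq}, the lemma applies to random features of the distance. A dense feature costs $d$ operations per observation. The next section removes that factor.

\section{Proposed Algorithm}\label{s3}
\subsection{Sparse representation of distances}

We may assume $d\ge2$ by appending a zero coordinate. Suppose $\hat\Delta>0$. Subtract the coordinatewise median from the data and rescale, at cost $O(nd\log n)$, so that
\begin{equation}\label{norm}
n^{-1}\sum_i\|x_i\|^\alpha=1.\qquad\text{Then}\quad 1/34\le\hat\Delta\le4 .
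\end{equation}
The upper bound follows from $(s+t)^\alpha\le2(s^\alpha+t^\alpha)$. For the lower bound, choose a data point $x_*$ with $n^{-1}\sum_i\|x_i-x_*\|^\alpha\le\hat\Delta$. At least $3n/4$ points lie within $t=(4\hat\Delta)^{1/\alpha}$ of $x_*$. In each coordinate, at least $n/4$ of these points are at least as far from $x_*$ as the median $0$ is. Summing squares over the coordinates gives $\|x_*\|\le2t$, and so $1\le2(\hat\Delta+16\hat\Delta)$.

Fix an integer $r\ge2$, and call $z\in\R^d$ \emph{flat} if $d\|z\|_\infty^2\le4r\|z\|^2$. For $\lambda>0$ define the sparse direction
\begin{equation}\label{theta}
\theta=\sqrt{d/\lambda}\,\sum_{s=1}^{\nu}g_se_{k_s}.
\end{equation}
Here $\nu$ is Poisson with mean $\lambda$, the $k_s$ are uniform on $\{1,\dots,d\}$, the $g_s$ are standard normal, and all are independent. Given $\nu$ and the $k_s$, the variable $\ip\theta z$ is centered normal with variance $\|z\|^2S$, where
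\[
S=\lambda^{-1}\sum_{s\le\nu}Z_s,\qquad Z_s=d\,z_{k_s}^2/\|z\|^2,\qquad \E S=\E Z_s=1 .
\]
Put $\psi_\lambda(z)=\|z\|^\alpha\,\E S^{\alpha/2}$ and $\psi_\lambda(0)=0$. By Jensen's inequality, $0\le\psi_\lambda(z)\le\|z\|^\alpha$. To cancel the bias caused by sparsity, we combine $r$ intensities:
\[
\lambda_j=\frac{16r^4}{j^2},\qquad
w_j=\prod_{i\le r,\ i\ne j}\frac{i^2}{i^2-j^2}=\frac{2(-1)^{j-1}(r!)^2}{(r-j)!\,(r+j)!},\qquad j=1,\dots,r .
\]
Note that $|w_j|\le2$.

\begin{lemma}\label{rich}
Let $z\ne0$ be flat. Then $\E|S-1|^r\le2^{1-r}$ for $\lambda\ge16r^2$, and
\[
\Big|\sum_jw_j\psi_{\lambda_j}(z)-\|z\|^\alpha\Big|\le4r2^{-r}\|z\|^\alpha .
\]
\end{lemma}

\pf We have $0\le Z_1\le4r$ and $\E Z_1^2\le4r$. For $t=\pm2r$,
\[
\log\E e^{t(S-1)}=\lambda\,\E\big(e^{tZ_1/\lambda}-1-tZ_1/\lambda\big)\le4rt^2/\lambda\le r .
\]
The first claim follows from $|x|^r\le(2e)^{-r}e^{2r|x|}$.

Let $p$ be the Taylor polynomial of $s^{\alpha/2}$ at $1$, of degree $r-1$. Then $|s^{\alpha/2}-p(s)|\le|s-1|^r$ for all $s\ge0$. For $s\ge1$ this follows from Lagrange's remainder. For $s\le1$ it follows from the binomial series and $\sum_{k\ge1}|\binom{\alpha/2}{k}|=1$.

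The $k$th cumulant of $S$ is $\lambda^{1-k}\E Z_1^k$. Hence $\E p(S)$ is a polynomial in $1/\lambda$ of degree less than $r$, with value $p(1)=1$ at zero. The $w_j$ are the Lagrange weights that recover this value from the nodes $1/\lambda_j$. The relative error is therefore at most $\sum_j|w_j|2^{1-r}$. \epf

To make the data flat, let $Q$ be a product of $2dr$ independent rotations, each through a uniform angle in a uniformly chosen coordinate plane. This is Kac's walk. Computing all $z_i=Qx_i$ costs $O(ndr)$.

\begin{lemma}\label{kac}
For each unit vector $x$, the vector $Qx$ is flat with probability at least $1-2d^2e^{-r}$. There are numbers $c_j\in[0,1]$, not depending on $x$, with
\[
|\E\psi_{\lambda_j}(Qx)-c_j|\le(2de^{-r})^{\alpha/4}.
\]
\end{lemma}

\pf The squared coordinates form a Markov chain. One step replaces a pair $(s_k,s_l)$ by $(s_k+s_l)(\cos^2\varphi,\sin^2\varphi)$, with $\varphi$ uniform. The squared coordinates of a uniform unit vector $U$ are stationary for this chain. Run a copy started from $x$ and a stationary copy with the same pairs and angles, and let $\delta$ be their difference. Averaging over $\varphi$, the change in $\|\delta\|^2$ is
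\[
\tfrac34(\delta_k+\delta_l)^2-\delta_k^2-\delta_l^2=-\tfrac14(\delta_k^2+\delta_l^2)+\tfrac32\delta_k\delta_l .
\]
Since $\sum_k\delta_k=0$, the average over pairs is at most $-\|\delta\|^2/(2d)$. Initially $\|\delta\|^2\le2$, so $\E\|\delta\|^2\le2e^{-r}$ at the end.

The first claim follows from the spherical cap bound $P(dU_k^2>2r)\le2e^{-r}$ and Markov's inequality for the event $\|\delta\|>2r/d$. For the second, put $c_j=\E\psi_{\lambda_j}(U)$. If the squared coordinates of two unit vectors differ by $\delta$, their values of $\psi_\lambda$ differ by at most $\E|S-S'|^{\alpha/2}\le\|\delta\|_1^{\alpha/2}\le(d\|\delta\|^2)^{\alpha/4}$. Take expectations. \epf

We now define the features. Let $\tau=2^{r/4}$ and
\[
A^2=\frac{2\log\tau}{\E|g_1|^\alpha\int_0^\infty(1-\cos t)\,t^{-1-\alpha}dt}.
\]
A seed of type $j$ consists of three independent variables: $\theta$ from \eqref{theta} with $\lambda=\lambda_j$, a uniform angle $\varphi$, and $t$ with $\log t$ uniform on $[-\log\tau,\log\tau]$. Set
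\begin{align*}
f_j(i)&=A\,t^{-\alpha/2}\{\cos(t\ip\theta{z_i}+\varphi)-\cos\varphi\}\;I\big(|\ip\theta{z_i}|\le2\sqrt r\,\|z_i\|\big),\\
a^{(j)}_{il}&=\E\big[(f_j(i)-f_j(l))^2\,\big|\,Q\big].
\end{align*}
Once the $z_i$ and their norms are stored, drawing a seed or evaluating one $f_j(i)$ costs $O(\nu+1)$. This is $O(r^4)$ in expectation, whatever the dimension.

\begin{proposition}\label{feat}
Under \eqref{norm}, with $\eta=C(nd)^Ce^{-cr}$, the following hold for all $i,l,j$.
\begin{enumerate}
\item $f_j(i)^2\le Cr^2\|x_i\|^\alpha$.
\item $|\E a^{(j)}_{il}-c_ja_{il}|\le\eta$.
\item $\E\big(\sum_jw_ja^{(j)}_{il}-a_{il}\big)^2\le\eta^2$.
\end{enumerate}
\end{proposition}

\pf Property 1 follows from $\{\cos(s+\varphi)-\cos\varphi\}^2\le\min(4,s^2)\le4|s|^\alpha$.

Put $z=z_i-z_l$, so that $\|z\|^\alpha=a_{il}\le4n$. First omit the indicator from $f_j$. Averaging over $\varphi$ then turns $a^{(j)}_{il}$ into
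\[
\frac{A^2}{2\log\tau}\int_{1/\tau}^{\tau}\E_\theta\{1-\cos(t\ip\theta z)\}\,t^{-1-\alpha}dt .
\]
With the integral taken over $(0,\infty)$, this equals $\psi_{\lambda_j}(z)$. Since $\E_\theta\ip\theta z^2=\|z\|^2$, the missing tails contribute at most $C(\tau^{-\alpha}+\|z\|^2\tau^{\alpha-2})$.

Now suppose that $z_i$, $z_l$ and $z$ are flat. By Lemma \ref{rich}, each of the two indicators vanishes with probability at most $P(S>2)+P(g_1^2>2r)\le4\cdot2^{-r}$. Without its indicator, a squared feature is at most $4A^22^{r/2}$. The indicators therefore change $a^{(j)}_{il}$ by at most $Cr2^{-r/2}$. Using Lemma \ref{rich} again, we see that both
\[
|a^{(j)}_{il}-\psi_{\lambda_j}(z)|\qquad\text{and}\qquad\Big|\sum_jw_ja^{(j)}_{il}-a_{il}\Big|
\]
are at most $Cn^Ce^{-cr}$.

By Lemma \ref{kac}, one of the three vectors fails to be flat with probability at most $6d^2e^{-r}$. In that case both differences are at most $Cr^3n$ by Property 1. This proves Property 3. Property 2 follows on applying the second claim of Lemma \ref{kac} to the direction of $x_i-x_l$. \epf

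Property 3 controls the bias. Property 2 is needed for the variance: because the weights $w_j$ alternate in sign, each term must separately have a Gini covariance that is, on average, no larger than $\hat G$ up to a negligible error.

\subsection{Fast Gini correlation}

\begin{theorem}\label{main}
Let $\alpha\in(0,2)$. There is a randomized algorithm which, given any $n$ points in $\R^d$ in $K\ge2$ classes and any $m\ge1$, returns $\tilde G$, $\tilde\Delta$ and $\tilde\rho_g$ with
\[
\E(\tilde G-\hat G)^2\le\frac{\hat G\hat\Delta}{m}+\frac{\hat\Delta^2}{m^2},\qquad
\E(\tilde\Delta-\hat\Delta)^2\le\frac{\hat\Delta^2}{m},\qquad
\E(\tilde\rho_g-\hat\rho_g)^2\le\frac{\hat\rho_g}{m}+\frac1{m^2}.
\]
Its expected cost is $O(ndL+KmL^{10})$, where $L=\log(2ndm)$. The expectations are over the randomness of the algorithm only.
\end{theorem}

\pf If all points coincide, return zeros. Otherwise normalize as in \eqref{norm}, undoing the scale at the end. Let $C_1$ be a large constant. Take $r=\lceil C_2L\rceil$, with $C_2$ so large that $\eta\le1/(C_1m)$. Rotate the data, and put $u_i=1+\|x_i\|^\alpha$, which has average $2$. All this costs $O(ndL)$.

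\emph{Step 1: the numerator.} Draw an index $i$ with probability $\pi_i$ proportional to $\|\beta_i\|\sqrt{u_i}$. This takes constant time after an alias table has been built. Given a seed of type $j$, let $\xi=f_j(i)\beta_i/(n\pi_i)$. By Property 1 and the Cauchy--Schwarz inequality,
\[
\|\xi\|^2\le Cr^2\Big(n^{-1}\sum_l\|\beta_l\|\sqrt{u_l}\Big)^2\le CKr^2=:R^2 .
\]
The conditional mean of $\xi$ is $n^{-1}\sum_if_j(i)\beta_i$. Apply Lemma \ref{seq} conditionally on $Q$, with $J=\lceil C_1Kr^3m\rceil$, and double the result. By \eqref{sq}, we obtain $\tilde G_j$ with
\[
\E(\tilde G_j|Q)=G(a^{(j)}),\qquad\Var(\tilde G_j|Q)\le2R^2G(a^{(j)})/J+4R^4/J^2 .
\]
Use conditionally independent runs, and put $\tilde G=\sum_jw_j\tilde G_j$.

Since $G$ is linear and $n^{-2}\sum|b_{il}|\le2$, Property 2 gives $\E G(a^{(j)})\le\hat G+2\eta$. Property 3 and Minkowski's inequality give $\E\{\E(\tilde G|Q)-\hat G\}^2\le4\eta^2$. Therefore
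\[
\E(\tilde G-\hat G)^2\le4r\Big\{\frac{2R^2(\hat G+2\eta)}{J}+\frac{4R^4}{J^2}\Big\}+4\eta^2\le\frac{C}{C_1}\Big(\frac{\hat G}{m}+\frac1{m^2}\Big).
\]

A sum of multiples of the $\beta_i$ is stored through its class totals $t_k$, for those classes that occur in it. The inner product of two such sums is $\sum_kt_kt_k'/\hat p_k-(\sum_kt_k)(\sum_kt_k')$. The bookkeeping thus costs $O(1)$ per draw. As $K\le n$, we have $\log J=O(r)$, and the expected cost of this step is $O(r\cdot Jr^2\cdot r^4)=O(Kmr^{10})$.

\emph{Step 2: the denominator and the ratio.} Draw a seed of type $j$ and two independent indices $i,l$ from the distribution $(u_i/(2n))_i$. The variable $4(f_j(i)-f_j(l))^2/(u_iu_l)$ is at most $Cr^2$ and has conditional mean $D(a^{(j)})$. Average $\lceil C_1r^5m\rceil$ independent copies for each $j$, and combine the averages with the weights $w_j$. By Property 3, the result estimates $\hat\Delta$ with mean squared error at most $C/(C_1m)$. The expected cost is $O(mr^{10})$.

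Let $\tilde\Delta$ be this estimate truncated to $[1/34,4]$, which cannot increase the error. Put $\tilde\rho_g=\tilde G/\tilde\Delta$. Then
\begin{equation}\label{ratio}
|\tilde\rho_g-\hat\rho_g|\le\big(|\tilde G-\hat G|+\hat\rho_g|\tilde\Delta-\hat\Delta|\big)/\tilde\Delta .
\end{equation}
Since $\hat\rho_g^2\le\hat\rho_g$ and $1/34\le\hat\Delta\le4$, all three bounds hold when $C_1$ is large enough. \epf

\subsection{Connection to the Distance Correlation}

Suppose now that each $x_i$ is paired with a vector $x_i'\in\R^{d'}$. Let $a'_{il}=\|x_i'-x_l'\|^\alpha$ and $\hat\Delta'=D(a')$. The sample distance covariance of \cite{SRB}, in squared form, is
\[
\hat V=V(a,a')=n^{-2}\sum_{i,l}\dot a_{il}\dot a'_{il},
\]
where the dot denotes double centering. The test in \cite{SRB} is based on $n\hat V/(\hat\Delta\hat\Delta')$. The choice $x_i'=e_{y_i}/\sqrt2$ gives the categorical version considered in \cite{Dang}.

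\begin{theorem}\label{dcov}
For any paired data and any $m\ge1$, one can compute $\tilde V$ with
\[
\E(\tilde V-\hat V)^2\le\frac{\hat V\hat\Delta\hat\Delta'}{m}+\Big(\frac{\hat\Delta\hat\Delta'}{m}\Big)^2
\]
at expected cost $O\{n(d+d')L+mL^{14}\}$, where now $L=\log\{2n(d+d')m\}$.
\end{theorem}

\pf Return zero if $\hat\Delta\hat\Delta'=0$. Otherwise normalize both samples, rotate them independently, and form features $f_j$ and $f_k'$ with $r=\lceil C_2L\rceil$. Double centering turns $(f_i-f_l)^2$ into $-2(f_i-\bar f)(f_l-\bar f)$. Hence, conditionally on the rotations,
\[
V(a^{(j)},a'^{(k)})=\E\Big\{n^{-2}\sum_{i,l}(f_j(i)-f_j(l))(f_k'(i)-f_k'(l))\Big\}^2 .
\]
Let $v_i=2+\|x_i\|^\alpha+\|x_i'\|^\alpha$, and draw $i,l$ independently from $(v_i/(4n))_i$. The expression in braces is the conditional mean of
\[
\xi=16(f_j(i)-f_j(l))(f_k'(i)-f_k'(l))/(v_iv_l),
\]
and $|\xi|\le Cr^2$. Apply Lemma \ref{seq} independently to each of the $r^2$ pairs $(j,k)$, with $J=\lceil C_1r^6m\rceil$. Combine the results with the weights $w_jw_k$. The expected sampling cost is $O(r^2\cdot Jr^2\cdot r^4)=O(mr^{14})$.

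The form $V$ is bilinear, and is bounded by the product of the root mean squares of its two arrays. All arrays involved have entries bounded by $Cr^3n$. By Property 2 and independence of the rotations, $\E V(a^{(j)},a'^{(k)})\le\hat V+\eta'$, where $\eta'=Cr^3n\eta$ and $\eta$ is computed with $d+d'$ in place of $d$. By Property 3, the conditional bias has root mean square at most $\eta'$. Choose $C_2$ so that $\eta'\le1/(C_1m)$. As in Step 1 above, the mean squared error is at most $(C/C_1)(\hat V/m+1/m^2)$, which suffices by \eqref{norm}. \epf

\begin{remark}\label{rmmd}
Consider a kernel $\E\cos\ip\omega{x-x'}$, where the random vector $\omega$ can be drawn at cost $O(d)$. For any two samples and $m\ge2$, their empirical MMD can be approximated with root mean squared error $O(m^{-1/2})$ at cost $O(dm\log^2m)$. No smoothness, tail or eigenvalue condition is needed.
\end{remark}

\section{Inference}\label{s4}

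From now on $(X_i,Y_i)$, $i=1,\dots,n$, are independent copies of $(X,Y)$. The value $\tilde\rho_g=0$ is returned if only one class is observed. Let $X'$ be an independent copy of $X$ and $\Delta=\E\|X-X'\|^\alpha$. Where indicated, we use a scale-free form of the moment condition in \cite{Dang}:
\begin{equation}\label{mom}
0<\Delta<\infty,\qquad\E\|X-X'\|^{2\alpha}\le\kappa\Delta^2 .
\end{equation}

\subsection{Estimation}

Let $\Sigma$ be the covariance operator of $\Phi(X)$, and let $H$ be its Hilbert--Schmidt norm. The distance variance of $X$, in squared form, is $4H^2$. The next lemma limits how far high dimension can shrink the null fluctuations. It explains why $m$ of order $nd$ is enough.

\begin{lemma}\label{dim}
Under \eqref{mom}, $H\ge c\Delta/\sqrt d$, where $c>0$ depends only on $\alpha$ and $\kappa$.
\end{lemma}

\pf Rescale so that $\Delta=1$, and choose the origin so that $\E\|X\|^\alpha\le1$. Let $h(X)$ be square integrable with mean zero, and put $v_s=\E\{h(X)Xe^{-s\|X\|^2}\}$. We use
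\[
\|z\|^\alpha=c\int_0^\infty(1-e^{-s\|z\|^2})\frac{ds}{s^{1+\alpha/2}},\qquad
e^{-s\|x-x'\|^2}=e^{-s\|x\|^2}e^{-s\|x'\|^2}\sum_{k\ge0}\frac{(2s\ip x{x'})^k}{k!}.
\]
Every term of the series is a positive semidefinite kernel. Keeping only $k=1$ gives
\[
\|\E h(X)\Phi(X)\|^2=-\tfrac12\E\{h(X)h(X')\|X-X'\|^\alpha\}\ge c\int_0^\infty s^{-\alpha/2}\|v_s\|^2ds .
\]
Let $\Psi(x)=x/\sqrt{1+\|x\|^2}$. Then $\E h(X)\Psi(X)=\pi^{-1/2}\int_0^\infty s^{-1/2}e^{-s}v_s\,ds$. Since $\int_0^\infty s^{\alpha/2-1}e^{-2s}ds<\infty$, the Cauchy--Schwarz inequality yields
\[
\|\E h(X)\Phi(X)\|^2\ge c\,\|\E h(X)\Psi(X)\|^2 .
\]
The two quadratic forms in $h$ have the same nonzero eigenvalues as $\Sigma$ and as the $d\times d$ matrix $\mathrm{Cov}\,\Psi(X)$, respectively. Thus
\[
H\ge c\,d^{-1/2}\,\mathrm{tr}\,\mathrm{Cov}\,\Psi(X)=\tfrac c2\,d^{-1/2}\,\E\|\Psi(X)-\Psi(X')\|^2 .
\]

By the Paley--Zygmund inequality, $\|X-X'\|^\alpha\ge1/2$ with probability at least $1/(4\kappa)$. By Markov's inequality, with probability at least $1/(8\kappa)$ this happens while both points lie in the ball of radius $R=(16\kappa)^{1/\alpha}$. On that ball the Jacobian of $\Psi$ is symmetric, with eigenvalues at least $(1+R^2)^{-3/2}$. So $\|\Psi(X)-\Psi(X')\|\ge(1+R^2)^{-3/2}2^{-1/\alpha}$ on this event. \epf

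\begin{theorem}\label{est}
The outputs of Theorem \ref{main} have the following properties.
\begin{enumerate}
\item If $m/n\to\infty$, then $\sqrt n(\tilde\rho_g-\hat\rho_g)\to0$ in probability, for any sequence of dimensions and distributions. If also $n\hat\rho_g=O_P(1)$, as under independence with bounded $K$, then $n(\tilde\rho_g-\hat\rho_g)\to0$ in probability.
\item Suppose that $X$ and $Y$ are independent, \eqref{mom} holds and $m\ge n$. Condition on labels forming $K\ge2$ classes of at least two members each. Then, for all $n$ and $d$,
\[
\E(\tilde G-\hat G)^2\le C\,\frac{nd}{m}\,\Var(\hat G),
\]
where $C$ depends only on $\alpha$ and $\kappa$.
\end{enumerate}
\end{theorem}

\pf Part 1 follows from Theorem \ref{main}, applied conditionally on the data, and from \eqref{pm}.

For Part 2, exchangeability and \eqref{pm} give $\E(\hat G\hat\Delta)=(K-1)\E\hat\Delta^2/(n-1)$. Also $\E\hat\Delta^2\le\kappa\Delta^2$. Hence
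\[
\E(\tilde G-\hat G)^2\le3\kappa(K-1)\Delta^2/(nm).
\]
The matrix $(b_{il}/n)$ is a projection of rank $K-1$, so $\sum_{i,l}b_{il}^2=n^2(K-1)$. The diagonal contributes $n^2\sum_k(1-\hat p_k)^2/n_k\le n^2(K-1)/2$. The doubly centered distance kernel has second moment $4H^2$. Keeping only the second order terms in the Hoeffding decomposition of $\hat G$, we get
\[
\Var(\hat G)\ge8H^2n^{-4}\sum_{i\ne l}b_{il}^2\ge4(K-1)H^2/n^2 .
\]
Lemma \ref{dim} completes the proof. \epf

In particular, the limit laws of $\hat\rho_g$ on the scales $n^{-1/2}$ and $n^{-1}$ carry over to $\tilde\rho_g$ unchanged.

\subsection{Testing Dependence}

Draw $M$ independent uniform permutations $\pi_1,\dots,\pi_M$ of the labels. The exact test uses the $p$-value
\[
\hat P=\frac{1+\#\{s:\hat\rho_g(\pi_s)\ge\hat\rho_g\}}{M+1}.
\]
Define $\tilde P$ from the same permutations, replacing each of the $M+1$ correlations by the output of an independent run of the algorithm.

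\begin{theorem}\label{test}
Under independence, $P(\tilde P\le\gamma)\le\gamma$ for all $\gamma\in[0,1]$. Moreover, suppose that \eqref{mom} holds and that there are at least two classes, each of probability at least $p>0$. Put $\zeta=nd/m+d/n$. Then, whether or not $X$ and $Y$ are independent,
\[
\E|\tilde P-\hat P|\le C\zeta^{1/25},\qquad P(\tilde P\ne\hat P)\le CM\zeta^{1/25},
\]
where $C$ depends only on $\alpha$, $\kappa$ and $p$.
\end{theorem}

\pf Under independence the $M+1$ outputs are exchangeable, which proves the first claim. For the rest, it suffices to show that, for one random permutation $\pi$, the exact and approximate comparisons disagree with probability at most $C\zeta^{1/25}$. Constants in this proof may depend on $\alpha,\kappa,p$. We may assume $\Delta=1$, $\zeta\le1$ and $n\ge8/p$. Then $m\ge nd$ and $d\le n$. Put $u=\zeta^{1/5}$.

\emph{Step 1: reduction to near ties.} Let $g=|\hat\rho_g(\pi)-\hat\rho_g|$. A disagreement requires the two computational errors to differ by at least $g$. Note that $\hat\rho_g\le\hat\rho_g(\pi)+g$. By Theorem \ref{main} and Markov's inequality, the conditional probability of a disagreement is at most
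\[
\frac{2}{mg}+\frac{4\hat\rho_g(\pi)}{mg^2}+\frac4{m^2g^2}.
\]
By \eqref{pm}, $\E\hat\rho_g(\pi)\le C/n$. So the event $g>u^2/(n\sqrt d)$ contributes at most $Cnd/(mu^4)\le Cu$. Also $P(\hat\Delta>1/u)\le u$. It remains to bound the probability that
\begin{equation}\label{tie}
|\hat G(\pi)-\hat G|\le u/(n\sqrt d).
\end{equation}

\emph{Step 2: decoupling.} Let $N=\lfloor pn/4\rfloor\ge pn/8$. Outside an event of probability at most $C/n$, both $n_1$ and $n_2$ are at least $2N$. In that case, list the observed labels so that the list begins with $2N$ consecutive pairs $(1,2)$. Place $X_{\sigma(i)}$ in position $i$, where $\sigma$ is an independent uniform permutation. Then swap the members of pair $j$ according to an independent random sign $\epsilon_j$. Given the data, the resulting labeling has the required uniform law.

Put $D_j=\Phi(X_{\sigma(2j-1)})-\Phi(X_{\sigma(2j)})$, and let
\[
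W_1=\tfrac12\sum_{j\le N}\epsilon_jD_j,\qquad W_2=\tfrac12\sum_{N<j\le2N}\epsilon_jD_j .
\]
Given the data and $\sigma$, the sums of $\Phi$ over classes $1$ and $2$ equal fixed vectors plus and minus $W_1+W_2$. Therefore $\hat G(\pi)$ equals $\chi\|W_1+W_2\|^2$ plus an affine function of $W_1+W_2$, where
\[
\chi=(2/n)(1/n_1+1/n_2)\ge8/n^2 .
\]

Form $W_1',W_2'$ from independent copies $\epsilon_j'$ of the signs. As in \cite{CTV}, two applications of the Cauchy--Schwarz inequality bound the fourth power of the conditional probability of \eqref{tie} by the conditional probability that \eqref{tie} holds for all four pairs in $\{W_1,W_1'\}\times\{W_2,W_2'\}$. The alternating sum of the four values of $\hat G(\pi)$ is $2\chi\ip ST$, where $S=W_1-W_1'$ and $T=W_2-W_2'$. On that event, Lemma \ref{dim} gives $|\ip ST|\le un/(4\sqrt d)\le CuNH$. By Jensen's inequality, the probability of \eqref{tie} is at most
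\begin{equation}\label{dec}
C/n+P(|\ip ST|\le CuNH)^{1/4}.
\end{equation}

\emph{Step 3: a small ball estimate.} Unconditionally, the $X_{\sigma(i)}$ are independent copies of $X$, even under dependence between $X$ and $Y$. So $S$ and $T$ are independent, and each is a sum of $N$ independent copies of $\xi=(\epsilon_1-\epsilon_1')D_1/2$. This vector is symmetric, has covariance $\Sigma$, and satisfies $\E\|\xi\|^4\le\kappa$. For a fixed vector $y$, Taylor's formula gives
\begin{equation}\label{cf}
\big|\E e^{i\ip Sy}-e^{-N\ip y{\Sigma y}/2}\big|\le N\big|\E\cos\ip\xi y-e^{-\ip y{\Sigma y}/2}\big|\le N\,\E\ip\xi y^4 .
\end{equation}
Let $S^*,T^*$ be independent centered Gaussian vectors with covariance $N\Sigma$. With $\xi$ independent of the other vectors, both $\E\ip\xi T^4$ and $\E\ip\xi{S^*}^4$ are at most $3\kappa N^2H^2+\kappa^2N$.

Use \eqref{cf} first to replace $S$ by $S^*$, and then to replace $T$ by $T^*$. The characteristic function of $\ip ST/(NH)$ at $t$ changes by at most
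\[
t^4\Big\{\frac{6\kappa}{NH^2}+\frac{2\kappa^2}{(NH^2)^2}\Big\}\le Ct^4\,\frac dn .
\]
If $\ell_s$ are the eigenvalues of $\Sigma$, the characteristic function of $\ip{S^*}{T^*}/(NH)$ is
\[
\prod_s(1+t^2\ell_s^2/H^2)^{-1/2}\le(1+t^2)^{-1/2}.
\]
Esseen's inequality \cite{Esseen} states that $P(|W|\le u)\le Cu\int_{|t|\le1/u}|\E e^{itW}|dt$ for every real random variable $W$. It gives
\[
P(|\ip ST|\le CuNH)\le C\{u\log(e/u)+d/(nu^4)\}\le Cu^{4/5}.
\]
Thus \eqref{dec} is at most $Cu^{1/5}=C\zeta^{1/25}$. \epf

Take $M$ fixed, $m=\lceil nd\log n\rceil$ and $d=o(n)$. The fast test then has expected cost $O(nd\log^{11}n)$. Its power differs from that of the exact test by $o(1)$, uniformly over the distributions in Theorem \ref{test}. The alternatives may change with $n$ and need not be smooth or contiguous.

\subsection{Computation issues}

The term $nd$ in the cost cannot be removed.

\begin{remark}\label{rlow}
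For two classes of equal size and $m\ge4n$, any algorithm satisfying the first bound of Theorem \ref{main} must read, on some input, at least $nd/2$ coordinates in expectation. For $4n\le m\le nd$, our cost is therefore optimal up to logarithmic factors.
\end{remark}

Dang et al.\ \cite{Dang} propose choosing $\alpha$ to maximize the correlation, and leave efficient algorithms for future work. On a compact range of exponents, the maximization costs only further logarithms.

\begin{remark}\label{rmax}
Fix $[\alpha_0,\alpha_1]\subset(0,2)$, and let $\rho^*$ be the maximum of $\hat\rho_g(\alpha)$ on this interval. For any data set, $\rho^*$ can be approximated with mean squared error at most $\rho^*/m+1/m^2$ at expected cost $O\{(nd+Km)L^{C}\}$.
\end{remark}

\section{Conclusion and Future Work}\label{s5}

The quadratic cost of the multivariate Gini correlation is not needed for inference. After one preprocessing pass, each unit of accuracy $m$ costs only a power of a logarithm. Under the conditions of Theorem \ref{test}, the fast and exact tests asymptotically make the same decisions.

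These results are theoretical. We have not optimized the constants or the logarithmic powers, analyzed rounding errors, or run experiments. As written, the algorithm is not meant to compete with direct evaluation at moderate $n$. Lemma \ref{seq} can be used with ordinary dense features, as in Remark \ref{rmmd}, and is the natural starting point for an implementation.

Two mathematical questions remain. The first is whether the factor $K$ in Theorem \ref{main} can be removed, which matters when there are many small classes. The second concerns $d$ comparable to or larger than $n$. Theorems \ref{main} and \ref{est} still apply there, but we have proved agreement of the $p$-values only for $d=o(n)$.

\section*{Supplement}

\noindent{\bf Proof of Remark \ref{rmmd}.} Given $\omega$, draw $x$ and $x'$ uniformly from the two samples, and let $\xi=e^{i\ip\omega x}-e^{i\ip\omega{x'}}\in\mathbb C=\R^2$. Then $\|\xi\|\le2$, and $\Gamma$ is the squared empirical MMD. Lemma \ref{seq} with $J=4m$ gives $\Var(\tilde\Gamma)\le\Gamma/m+1/m^2$ at the stated cost. Put $e=\max(\tilde\Gamma,0)^{1/2}-\Gamma^{1/2}$. If $\Gamma\ge1/m$, then $\E e^2\le\Var(\tilde\Gamma)/\Gamma\le2/m$. Otherwise $\E e^2\le\E|\tilde\Gamma-\Gamma|\le\sqrt2/m$. \epf

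\noindent{\bf Proof of Remark \ref{rlow}.} On the all-zero data the output must be zero almost surely. Change one coordinate of one observation to $1$. Then $\hat G=2/n^2$ and $\hat\Delta=(n-1)\hat G$, so the permitted mean squared error is at most $5\hat G^2/16$. The output is therefore zero with probability at most $5/16$. The two executions coincide until the changed coordinate is read. Hence, on the all-zero data, each coordinate is read with probability at least $11/16$. \epf

\noindent{\bf Proof of Remark \ref{rmax}.} Assume that the points are not all equal, and rescale so that $\max_i\|x_i-x_1\|=1$. All distances are then at most $2$, and $\hat\Delta(\alpha)\ge n^{-2}$. Call an error negligible if it can be made smaller than any prescribed power of $e^{-L}$ by the choice of constants.

For large $C_1$, distances below $e^{-C_1L}$ contribute negligibly to $\hat G$, to $\hat\Delta$, and to their first derivatives in $\alpha$. For every other distance $s$, the $k$th derivative of $s^\alpha$ in $\alpha$ is at most $(C_1L)^ks^\alpha$ in absolute value. Also $n^{-2}\sum|b_{il}|a_{il}\le2\hat\Delta-\hat G\le2\hat\Delta$. It follows that $|\hat\rho_g'(\alpha)|\le CL$.

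Divide the range into $O(L)$ intervals of length at most $1/(C_1L)$. On each of them $\hat\Delta$ varies by a bounded factor. Interpolation at $k=\lceil C_2L\rceil$ Chebyshev nodes has operator norm at most $Ck$. By the interpolation remainder formula, it reproduces $\hat G$ and $\hat\Delta$ with negligible error.

Apply Theorem \ref{main} at the nodes, with $m'=C_3mL^4$ in place of $m$, and interpolate the outputs. The output $\tilde\Delta$ at any one node is always within a constant factor of $\hat\Delta$. A small fixed multiple of it therefore lies between $c\hat\Delta$ and $\hat\Delta$ throughout the interval. Truncate the interpolated denominator from below at that value. By \eqref{ratio}, on each interval the resulting ratio satisfies
\[
\E\sup_\alpha(\tilde\rho_g-\hat\rho_g)^2\le Ck^3(\rho^*/m'+1/m'^2).
\]
Sum over the intervals, and return the maximum of $\tilde\rho_g$ on a grid of mesh $1/(C_3mL)$. The grid adds an error of at most $C/(C_3m)$. The claim follows for large $C_3$. \epf

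\begin{thebibliography}{99}\small
\bibitem{AC} Ailon, N. and Chazelle, B. (2009). The fast Johnson--Lindenstrauss transform and approximate nearest neighbors. \emph{SIAM J. Comput.} 39.
\bibitem{BGS} Barhum, K., Goldreich, O. and Shraibman, A. (2007). On approximating the average distance between points. \emph{APPROX--RANDOM}.
\bibitem{BDM} Broadie, M., Du, Y. and Moallemi, C. C. (2011). Efficient risk estimation via nested sequential simulation. \emph{Management Sci.} 57.
\bibitem{Chatalic} Chatalic, A., Letizia, M., Schreuder, N. and Rosasco, L. (2025). A scalable Nystr\"om-based kernel two-sample test with permutations. arXiv:2502.13570.
\bibitem{CK} Choi, I. and Kim, I. (2024). Computational-statistical trade-off in kernel two-sample testing with random Fourier features. arXiv preprint.
\bibitem{CPS} Choi, I., Pandey, S. and Sarkar, P. (2026). Minimax-optimal kernel two-sample testing in sub-quadratic time. arXiv:2612.05470.
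\bibitem{CTV} Costello, K. P., Tao, T. and Vu, V. (2006). Random symmetric matrices are almost surely nonsingular. \emph{Duke Math. J.} 135.
\bibitem{Dang} Dang, X., Nguyen, D., Chen, Y. and Zhang, J. (2018). A new Gini correlation between quantitative and qualitative variables. arXiv:1809.09793.
\bibitem{CTT} Domingo-Enrich, C., Dwivedi, R. and Mackey, L. (2023). Compress then test: powerful kernel testing in near-linear time. \emph{AISTATS}.
\bibitem{Esseen} Esseen, C. G. (1966). On the Kolmogorov--Rogozin inequality for the concentration function. \emph{Z. Wahrsch. Verw. Gebiete} 5.
\bibitem{GH} Giles, M. B. and Haji-Ali, A.-L. (2019). Multilevel nested simulation for efficient risk estimation. \emph{SIAM/ASA J. Uncertain. Quantif.} 7.
\bibitem{Goldreich} Goldreich, O. (2017). \emph{Introduction to Property Testing}. Cambridge University Press.
\bibitem{GR} Greengard, L. and Rokhlin, V. (1987). A fast algorithm for particle simulations. \emph{J. Comput. Phys.} 73.
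\bibitem{Hertrich} Hertrich, J., Wald, C., Altekr\"uger, F. and Hagemann, P. (2024). Generative sliced MMD flows with Riesz kernels. \emph{ICLR}.
\bibitem{HH} Huang, C. and Huo, X. (2017). An efficient and distribution-free two-sample test based on energy statistics and random projections. arXiv preprint.
\bibitem{HS} Huo, X. and Sz\'ekely, G. J. (2016). Fast computing for distance covariance. \emph{Technometrics} 58.
\bibitem{Jain} Jain, V., Pillai, N. S., Sah, A., Sawhney, M. and Smith, A. (2022). Fast and memory-optimal dimension reduction using Kac's walk. \emph{Ann. Appl. Probab.} 32.
\bibitem{LKW} Low, G. H., Kliuchnikov, V. and Wiebe, N. (2019). Well-conditioned multiproduct Hamiltonian simulation. arXiv preprint.
\bibitem{PS} Pillai, N. S. and Smith, A. (2017). Kac's walk on $n$-sphere mixes in $n\log n$ steps. \emph{Ann. Appl. Probab.} 27.
\bibitem{Pinelis} Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22.
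\bibitem{RR} Rahimi, A. and Recht, B. (2007). Random features for large-scale kernel machines. \emph{NIPS}.
\bibitem{Ramdas} Ramdas, A., Reddi, S. J., P\'oczos, B., Singh, A. and Wasserman, L. (2015). Adaptivity and computation-statistics tradeoffs for kernel and distance based high dimensional two sample testing. arXiv:1508.00655.
\bibitem{RS} Rizzo, M. L. and Sz\'ekely, G. J. (2010). DISCO analysis: a nonparametric extension of analysis of variance. \emph{Ann. Appl. Stat.} 4.
\bibitem{SD} Sang, Y. and Dang, X. (2022). Asymptotic normality of Gini correlation in high dimension with applications to the $K$-sample problem. arXiv:2203.00081.
\bibitem{Sch} Schoenberg, I. J. (1938). Metric spaces and positive definite functions. \emph{Trans. Amer. Math. Soc.} 44.
\bibitem{SGO} Schucany, W. R., Gray, H. L. and Owen, D. B. (1971). On bias reduction in estimation. \emph{J. Amer. Statist. Assoc.} 66.
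\bibitem{SRB} Sz\'ekely, G. J., Rizzo, M. L. and Bakirov, N. K. (2007). Measuring and testing dependence by correlation of distances. \emph{Ann. Statist.} 35.
\end{thebibliography}
\end{document}
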